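\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nst}{N_{\mathrm{st}}}
\newcommand{\Nloc}{N_{\mathrm{loc}}}
\newcommand{\Nbas}{N_{\mathrm{bas}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Kurdyka--{\L}ojasiewicz Exponents for\\
Affinely Constrained $\ell_1/\ell_p^q$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
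We determine the worst-case Kurdyka--{\L}ojasiewicz (KL) exponent of the
$\ell_1/\ell_p^q$ model under the constraint $Ax=b$, $b\ne0$, for all $p>1$ and
$0<q\le1$. For $q=1$ the exponent is $0$. For every $q<1$ it is $2/3$ when
$3/2\le p\le2$ and $3/4$ when $2<p\le3$, whereas for $p<3/2$ and for $p>3$ no
exponent below $1$ is valid for all $(A,b)$. At local minimizers, still for
$q<1$, the sharp exponent is $1-1/N$, where $N=p+1$ for integer $p$ and
$N=2\lceil p/2\rceil$ otherwise. We deduce convergence rates for the proximal
majorization--minimization (MM) algorithm of Zhao, Hu and Wang with a
sufficiently large proximal parameter. If $q=1$, bounded runs terminate. If
$q<1$, the error after $k$ steps is $O(k^{-1})$ for $3/2\le p\le2$ and
$O(k^{-1/2})$ for $2<p\le3$. For every $q<1$ we construct instances and initial
points that attain these two rates and, for $p\notin[3/2,3]$, others on which
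the error decays like $k^{-\varepsilon}$ with arbitrarily small $\varepsilon>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in compressed sensing is to reconstruct a vector $x\in\R^n$ with
few nonzero entries from linear measurements $Ax=b$. Finding the sparsest
solution is NP-hard \cite{Nat}, and the usual convex substitute is to minimize
$\|x\|_1$ \cite{CDS}. Two nonconvex refinements bring in a second norm
$\|x\|_p$ with $p>1$:
\begin{enumerate}
\item[(a)] Subtractive models minimize $\|x\|_1-\alpha\|x\|_p$ \cite{HCGN}.
\item[(b)] Ratio models minimize $\|x\|_1/\|x\|_p$ \cite{RWDL,WYRL,ZY}.
\end{enumerate}
Zhao, Hu and Wang \cite{ZHW} connected the two through the problem
\begin{equation}\label{prob}
\operatorname{minimize}\quad \frac{\|x\|_1}{\|x\|_p^q}
\qquad\text{subject to}\quad Ax=b,
\end{equation}
where $p>1$ and $0<q\le1$. They solve it by the proximal MM iteration
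\begin{equation}\label{eq:mm}
x^{k+1}=\argmin_{Ax=b}\Bigl\{\frac{\|x\|_1}{\|x^k\|_1}
+\langle\nabla g(x^k),x\rangle+\frac\beta2\|x-x^k\|_2^2\Bigr\},
\qquad g(x):=-q\ln\|x\|_p .
\end{equation}
Their Theorem~6.4 gives finite, linear or sublinear convergence according to
the KL exponent $\theta$ of the objective, but $\theta$ is left undetermined.
They also remark that decreasing $q$, which improves their recovery guarantee,
may harm the algorithm.

The only explicit exponent for \eqref{prob} that we know of is due to Zeng, Yu
and Pong \cite[Theorem~4.4]{ZYP}. Working along the lines of the KL calculus of
Li and Pong \cite{LP}, they obtained $\theta=1/2$ for $(p,q)=(2,1)$, and with it
the linear convergence of bounded runs of the algorithm in \cite{WYRL}. Yu and
Huang \cite{YH} prove convergence of a Dinkelbach scheme for more general
scale-invariant ratios. Sharp exponents are known for problems with quadratic
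structure, such as the trust region subproblem \cite{JL} and piecewise
linear-quadratic functions on the sphere \cite{CPQ}. In the latter work, Chen,
Pan and Qi obtain the exponent $3/4$ in general, and the exponent $0$, with a
finite termination result, for nonnegative functions that are linear on
polyhedral cones. Our result for $q=1$, which is the easy case, is analogous to
this last one.

We ask how small $\theta$ can be taken for given $p$ and $q$, uniformly in
$A$, $b$ and the dimension. For $q=1$ the answer is $0$. For $q<1$ it is given
in Table~\ref{tab}. It does not depend on $q$, and it changes abruptly at
$p=3/2$ and $p=3$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|ccc}
 & stationary points & local minimizers & basic local minimizers\\ \hline
$1<p<3/2$ & none below $1$ & $1/2$ & $0$\\
$3/2\le p<2$ & $2/3$ & $1/2$ & $0$\\
$p=2$ & $2/3$ & $2/3$ & $2/3$\\
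$2<p<3$ & $3/4$ & $3/4$ & $1/2$\\
$p=3$ & $3/4$ & $3/4$ & $3/4$\\
$p>3$, not an integer & none below $1$ & $1-1/(2\lceil p/2\rceil)$
 & $1-1/\lfloor p\rfloor$\\
$p>3$, an integer & none below $1$ & $1-1/(p+1)$ & $1-1/(p+1)$
\end{tabular}
\caption{The least KL exponent of \eqref{prob} that is valid for all $(A,b)$,
for any fixed $q\in(0,1)$. A solution is \emph{basic} if the columns of $A$ on
its support are linearly independent. Every sparsest solution is basic.}
\label{tab}
\end{table}

The paper contributes the following.
\begin{enumerate}
\item Exponent Bounds. We prove that the exponents in Table~\ref{tab} are
valid, with no strict complementarity or other nondegeneracy assumption. For
$q=1$ we lower the exponent of \cite{ZYP} from $1/2$ to $0$ and extend it to all
$p>1$.
\item Convergence Rates. We derive the corresponding rates for \eqref{eq:mm}
with $\beta$ large enough. This includes $p<2$, where $\nabla g$ is not
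Lipschitz near a vector with a zero entry, so that assumption (A4) of \cite{ZHW}
fails.
\item Matching Examples. Every entry of Table~\ref{tab} is optimal for every
$q<1$, and so is every sublinear rate that results from it. For instance, when
$p=2$ and $q<1$, the error of \eqref{eq:mm} can be of order $1/k$ although the
limit is both the unique global minimizer and the unique sparsest solution.
\end{enumerate}
These are worst-case statements. For fixed $A$, $b$ and $p$, we show that the
exponent $1/2$ is valid for all but finitely many $q$.

Section~\ref{sec:notation} fixes notation and quotes three tools.
Section~\ref{sec:main} states the main theorems and reduces the KL inequality
to one variable. Section~\ref{sec:upper} proves the exponent bounds,
Section~\ref{sec:conv} treats the algorithm, and Section~\ref{sec:examples}
constructs the examples. Section~\ref{sec:conclusion} has closing remarks.

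\section{Notation and preliminaries}\label{sec:notation}

Throughout, $p>1$, $0<q\le1$ and $r:=p/q$. An \emph{instance} is a pair $(A,b)$
with $b\ne0$ and $\Omega:=\{x:Ax=b\}\neq\emptyset$. Thus $\Omega$ is an
arbitrary affine subspace that misses the origin. We write $\|\cdot\|$ for the
Euclidean norm and $(a)_j=a(a-1)\cdots(a-j+1)$ for the falling factorial, with
$(a)_0=1$. The gradient of $\frac1p\|x\|_p^p$ is $J(x)$, where
$J(x)_i=\sign(x_i)|x_i|^{p-1}$. The letters $c,C$ denote positive constants that
may depend on the instance, the parameters and the point under study, and
$a\asymp a'$ means $ca'\le a\le Ca'$.

\subsection{KL Properties}

Let $\Phi(x)=\ln\|x\|_1-q\ln\|x\|_p$ on $\Omega$, and $\Phi=+\infty$ elsewhere.
Its subdifferential at $x\in\Omega$ is
\begin{equation}\label{eq:subdiff}
\partial\Phi(x)=\frac{\partial\|x\|_1}{\|x\|_1}-q\frac{J(x)}{\|x\|_p^p}
+\range(A^\top),
\end{equation}
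and $x$ is stationary if $0\in\partial\Phi(x)$.

\begin{definition}[KL Order]
Let $N\ge1$. The function $\Phi$ has \emph{KL exponent} $\theta=1-1/N$, or
\emph{KL order} $N$, at $\bar x\in\Omega$ if
\[
\bigl(\Phi(x)-\Phi(\bar x)\bigr)^{1-1/N}\le C\dist(0,\partial\Phi(x))
\]
for all $x\in\Omega$ near $\bar x$ with $\Phi(x)>\Phi(\bar x)$.
\end{definition}

Since $\Phi$ is continuous on $\Omega$, this is the usual notion of KL exponent
\cite{LP,ZHW}. The ratio $e^\Phi$ in \eqref{prob} has the same exponents as
$\Phi$. At a nonstationary point the exponent $0$ always holds.

\subsection{Three Tools}

A function is \emph{definable} if its graph is described by a first-order
formula in real constants, $+$, $\cdot$, $<$ and real powers of positive
numbers. This structure is o-minimal and polynomially bounded, which has the
following consequences.

\begin{lemma}[\cite{Mil,vdDM}]\label{lem:tame}
Let $f$ be a definable real function on an interval. After finitely many points
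are removed, $f$ is $C^1$ on each remaining interval, and each of $f$ and $f'$
is positive, negative or identically zero there. The derivative is again
definable. If $f>0$ on a one-sided neighborhood of $\bar t$, then
$f(t)\ge c|t-\bar t|^N$ on a smaller one, for some integer $N$.
\end{lemma}

In particular, $f$ has one-sided limits in $[-\infty,\infty]$.

For a subspace $V\subseteq\R^n$ and a positive diagonal matrix $D$, let
$\Pi_V^D$ be the projector onto $V$ that is orthogonal for the inner product
$\langle Dx,y\rangle$. The next bound goes back to Dikin.

\begin{lemma}[Scaled Projections \cite{Ste,Tod}]\label{lem:dikin}
For each subspace $V$, the Euclidean operator norms of the projectors $\Pi_V^D$
are bounded uniformly in $D$.
\end{lemma}

We combine it with a simple observation. Since $J$ acts coordinatewise by a
strictly increasing function, for any $x,y$ we have
\begin{equation}\label{eq:secant}
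J(x)-J(y)=D(x-y)\quad\text{for some positive diagonal }D.
\end{equation}

\begin{lemma}[{Center Manifold \cite[Chapter~5]{Kuz}}]\label{lem:center}
Let $\mathcal T$ be a smooth local diffeomorphism fixing $\bar x$. Suppose that
its derivative at $\bar x$ has the simple eigenvalue $1$, with eigenvector $e$,
and no other eigenvalue of modulus $1$. Then there is a $C^1$ curve $\Gamma$
through $\bar x$, tangent to $e$, such that $\mathcal T(x)\in\Gamma$ for all
$x\in\Gamma$ near $\bar x$.
\end{lemma}

\section{KL Exponents of the $\ell_1/\ell_p^q$ Model}\label{sec:main}

\subsection{Main Results}

Define
\[
\Nst=\begin{cases}3,&3/2\le p\le2,\\4,&2<p\le3,\end{cases}\qquad
\Nloc=\begin{cases}p+1,&p\in\mathbb N,\\
2\lceil p/2\rceil,&p\notin\mathbb N,\end{cases}\qquad
\Nbas=\begin{cases}p+1,&p\in\mathbb N,\\
\lfloor p\rfloor,&p\notin\mathbb N.\end{cases}
\]

\begin{theorem}[Exponent Bounds]\label{thm:upper}
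The following hold for every instance.
\begin{enumerate}
\item[(i)] If $q=1$, then $\Phi$ has KL order $1$ at every stationary point.
\item[(ii)] If $q<1$ and $3/2\le p\le3$, then $\Phi$ has KL order $\Nst$ at
every stationary point.
\item[(iii)] If $q<1$, then $\Phi$ has KL order $\Nloc$ at every local
minimizer, and KL order $\Nbas$ at every basic local minimizer.
\item[(iv)] At each stationary point $\Phi$ has some finite KL order. For fixed
$A,b,p$ and all but finitely many $q$, it has KL order $2$ at every stationary
point.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $0<q<1$. In each of the following cases there is an instance with a
stationary point $\bar x$ at which the least KL order of $\Phi$ is $N$.
\begin{enumerate}
\item[(i)] $p>1$ and $N=\Nloc$. Here $\bar x$ is the unique global minimizer.
\item[(ii)] $p\ge2$ and $N=\Nbas$. Here $\bar x$ is the unique global minimizer
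and the unique sparsest solution of $Ax=b$.
\item[(iii)] $3/2\le p<2$ and $N=3$.
\item[(iv)] $p<3/2$ or $p>3$, and $N\ge3$ is any integer.
\end{enumerate}
If $N\ge3$, then for every $\beta>0$ there is $x^0\in\Omega$ for which the
iterates \eqref{eq:mm} satisfy
\begin{equation}\label{eq:slow}
\|x^k-\bar x\|\asymp k^{-1/(N-2)}\qquad(k\to\infty).
\end{equation}
In cases (i)--(iii) this holds for all $x^0$ in a nonempty open subset of
$\Omega$.
\end{theorem}

Since $\Nst=\Nloc$ for $2\le p\le3$, the two theorems give all of
Table~\ref{tab}.

\subsection{Reduction to One Variable}\label{sec:reduction}

Fix a stationary point $\bar x$ and put $\bar t=\|\bar x\|_1$. For a sign vector
$\sigma\in\{0,\pm1\}^n$ let $\Omega_\sigma=\{x\in\Omega:\sign x=\sigma\}$. We
consider only those $\sigma$ for which $\bar x$ lies in the closure of
$\Omega_\sigma$, since the other cells miss a neighborhood of $\bar x$. Set
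\[
L=\{x\in\Omega:\supp x\subseteq\supp\sigma\},\qquad L_0=L-\bar x,\qquad
\ell(x)=\langle\sigma,x\rangle,\qquad V=L_0\cap\ker\ell,
\]
and let $P$ be the orthogonal projector onto $L_0$. The function
$\Phi_\sigma(x)=\ln\ell(x)-q\ln\|x\|_p$ is $C^1$ on $\{\ell>0\}\subset\R^n$ and
agrees with $\Phi$ on the closure of $\Omega_\sigma$.

Call $\sigma$ \emph{critical} if $P\nabla\Phi_\sigma(\bar x)=0$. In that case
$\langle J(\bar x),h\rangle=\|\bar x\|_p^p\,\ell(h)/(q\bar t)$ for $h\in L_0$,
and the convexity of the norm gives
\begin{equation}\label{eq:tangent}
\|x\|_p\ge\|\bar x\|_p\Bigl(1+\frac{\ell(x)-\bar t}{q\bar t}\Bigr)
\qquad(x\in L).
\end{equation}
One of the two sides $\{t>\bar t\}$ and $\{t<\bar t\}$ is \emph{active} for a
critical $\sigma$ if $\bar x$ is a limit of points $x\in\Omega_\sigma$ with
$\Phi(x)>\Phi(\bar x)$ and with $\ell(x)$ on that side.

Whenever $\ell$ is not constant on $L$, define for $t>0$
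\[
x(t)=\argmin\{\|x\|_p:x\in L,\ \ell(x)=t\},\qquad \psi(t)=\|x(t)\|_p,\qquad
\varphi(t)=\ln t-q\ln\psi(t)-\Phi(\bar x).
\]
Then
\begin{equation}\label{eq:envelope}
\Phi(x)-\Phi(\bar x)\le\varphi(\ell(x))\qquad(x\in\Omega_\sigma).
\end{equation}
The function $\psi$ is convex. For $d\in L_0$ with $\ell(d)=1$ we have
$\psi(t+s)\le\|x(t)+sd\|_p$, with equality at $s=0$. Hence $\psi$ and $\varphi$
are $C^1$, and
\begin{equation}\label{eq:phiprime}
\varphi'(t)=\langle\nabla\Phi_\sigma(x(t)),d\rangle
\qquad\text{for every }d\in L_0\text{ with }\ell(d)=1.
\end{equation}
If $\sigma$ is critical, then \eqref{eq:tangent} gives $x(\bar t)=\bar x$, so
$\varphi(\bar t)=\varphi'(\bar t)=0$.

The functions $x(t)$, $e^\varphi$ and $\varphi'$ are definable. By
Lemma~\ref{lem:tame}, $\sign x(t)$ is constant on a short open interval on each
side of $\bar t$. On such an interval $x(t)$ is analytic by the implicit
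function theorem, because $\|\cdot\|_p^p$ is analytic with positive definite
Hessian in the nonzero coordinates. On an active side, \eqref{eq:envelope} and
Lemma~\ref{lem:tame} show that $\varphi>0$, and hence $\varphi''>0$, near
$\bar t$. Also $\varphi''\le q(\psi'/\psi)^2$, since $\psi''\ge0$. Thus
\begin{equation}\label{eq:convex}
0<\varphi''\le C\qquad\text{on an active side, near }\bar t.
\end{equation}

All our upper bounds come from the following condition, in which $N\ge1$ is an
integer:
\begin{equation}\label{eq:G}
\varphi(t)\ge c|t-\bar t|^N\quad\text{near $\bar t$, on every active side of
every critical }\sigma. \tag{G$_N$}
\end{equation}

\begin{lemma}[Two-Point Inequality]\label{lem:two}
Assume \eqref{eq:G}. There is a neighborhood $\mathcal U$ of $\bar x$ such that
for all $x,y\in\Omega\cap\mathcal U$ with $\Phi(x)>\Phi(\bar x)$, and for
$\sigma=\sign x$,
\begin{equation}\label{eq:two}
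\bigl(\Phi(x)-\Phi(\bar x)\bigr)^{1-1/N}
\le C\bigl(\|x-y\|+\|P\nabla\Phi_\sigma(y)\|\bigr).
\end{equation}
In particular, $\Phi$ has KL order $N$ at $\bar x$.
\end{lemma}

\begin{proof}
By \eqref{eq:subdiff}, $P\xi=P\nabla\Phi_\sigma(x)$ for every
$\xi\in\partial\Phi(x)$. So the last claim is the case $y=x$.

There are finitely many $\sigma$, and we may fix one. Let
$\varepsilon=\|x-y\|+\|P\nabla\Phi_\sigma(y)\|$. If $\sigma$ is not critical,
then $\varepsilon\ge c$ near $\bar x$ and \eqref{eq:two} is clear. Let $\sigma$
be critical and $t=\ell(x)$. By \eqref{eq:tangent}, $t\ne\bar t$, and if
$\mathcal U$ is small then $t$ lies on an active side. Convexity and
\eqref{eq:G} give
\[
\varphi(t)\le|t-\bar t|\,|\varphi'(t)|\le C\varphi(t)^{1/N}|\varphi'(t)|.
\]
In view of \eqref{eq:envelope}, it remains to prove that
$|\varphi'(t)|\le C\varepsilon$.

Let $z$ minimize $\frac1p\|z\|_p^p-\langle J(y),z\rangle$ over $L$, so that
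$PJ(z)=PJ(y)$. By \eqref{eq:secant}, $D(z-y)\perp L_0$ for some positive
diagonal $D$. As $x-z\in L_0$, this says that $x-z=\Pi^D_{L_0}(x-y)$.
Lemma~\ref{lem:dikin} gives $\|x-z\|\le C\|x-y\|$. Since
$\nabla\Phi_\sigma=\sigma/\ell-qJ/\|\cdot\|_p^p$, and both denominators are
positive and Lipschitz near $\bar x$, it follows that
$\|P\nabla\Phi_\sigma(z)\|\le C\varepsilon$.

Next put $t_1=\ell(z)$ and $z_1=x(t_1)$. The vector $z-z_1$ is bounded and lies
in $V$, so
\begin{equation}\label{eq:values}
0\le\|z\|_p^p-\|z_1\|_p^p\le p\langle J(z),z-z_1\rangle
=-r\|z\|_p^p\langle\nabla\Phi_\sigma(z),z-z_1\rangle\le C\varepsilon .
\end{equation}
Write $J(z)-J(z_1)=D_1(z-z_1)$ as in \eqref{eq:secant}. Fix $d_0\in L_0$ with
$\ell(d_0)=1$, and let $d=d_0-\Pi_V^{D_1}d_0$. Then $\ell(d)=1$, $\|d\|\le C$ by
Lemma~\ref{lem:dikin}, and $\langle J(z),d\rangle=\langle J(z_1),d\rangle$. Now
\eqref{eq:phiprime} and \eqref{eq:values} give
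\[
|\varphi'(t_1)|\le|\langle\nabla\Phi_\sigma(z),d\rangle|+C\varepsilon
\le C\varepsilon .
\]
Finally, $|t-t_1|\le C\|x-y\|$. If $t_1$ is on the same side of $\bar t$ as $t$,
then \eqref{eq:convex} gives $|\varphi'(t)|\le|\varphi'(t_1)|+C|t-t_1|$.
Otherwise it gives $|\varphi'(t)|\le C|t-\bar t|\le C|t-t_1|$. In both cases
$|\varphi'(t)|\le C\varepsilon$.
\end{proof}

\section{Exponent Analysis}\label{sec:upper}

We now verify \eqref{eq:G} for each order listed in Theorem~\ref{thm:upper}.

\subsection{Stationary Points}

The range $3/2\le p\le3$ arises from a monotonicity property of the curve
$x(t)$. Consider an open interval on which $\sign x(t)$ is constant, and let $T$
be the support of $x(t)$ there. For $i\in T$ put
\[
\mu_i=\frac{|x_i(t)|^p}{\|x(t)\|_p^p},\qquad w_i=\frac{x_i'(t)}{x_i(t)}.
\]
We regard vectors indexed by $T$ as random variables under the probability
$\mu$, with expectation $\E$. Products and quotients of them are taken
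coordinatewise. Let $M=\E w=\psi'/\psi$, $v=w-M$ and $\nu_j=\E v^j$.

\begin{lemma}[Monotone Skewness]\label{lem:skew}
We have
\begin{equation}\label{eq:ode}
M'=(p-1)\nu_2-M^2,\qquad \nu_2'=(p-2)\nu_3-4M\nu_2 .
\end{equation}
If $3/2\le p\le3$, then wherever $\nu_2>0$ the skewness $S=\nu_3/\nu_2^{3/2}$
satisfies $S'\le-2p\sqrt{\nu_2}$.
\end{lemma}

\begin{proof}
Let $\mathcal V=\{h/x(t):h\in V,\ \supp h\subseteq T\}$, and let $\Pi$ be the
orthogonal projector of $L^2(\mu)$ onto $\mathcal V$. Since $\ell(x(t))=t$, the
vector $a=x''/x$ lies in $\mathcal V$. By optimality,
$\langle J(x(t)),h\rangle=0$ for all $h\in V$. This identity and its first two
derivatives show that
\[
1,\qquad w,\qquad a+(p-2)w^2
\]
are orthogonal to $\mathcal V$ in $L^2(\mu)$. Therefore $a=-(p-2)\Pi(v^2)$, and
\[
\E a=\E[av]=0,\qquad \E[av^2]=-(p-2)\tau,\qquad
\text{where }\tau:=\E\bigl[\Pi(v^2)^2\bigr].
\]
Direct differentiation gives $\mu_i'=pv_i\mu_i$ and $w'=a-w^2$. Hence
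$M'=p\nu_2-\E w^2=(p-1)\nu_2-M^2$, and then $v'=a-v^2-2Mv-(p-1)\nu_2$. From
$\nu_j'=p\nu_{j+1}+j\E[v^{j-1}v']$ we obtain the second formula in
\eqref{eq:ode} and
\[
\nu_3'=(p-3)\nu_4-3(p-2)\tau-6M\nu_3-3(p-1)\nu_2^2 .
\]
Since $1$, $v$ and $\mathcal V$ are mutually orthogonal, Bessel's inequality for
$v^2$ gives
\[
\nu_4=\nu_2^2+\nu_3^2/\nu_2+\tau+\tilde\tau\qquad\text{with }\tilde\tau\ge0.
\]
(For $\mathcal V=\{0\}$ this is Pearson's inequality between kurtosis and
skewness.) Substitution yields
\begin{equation}\label{eq:key}
\nu_2^{3/2}S'=\nu_3'-\frac{3\nu_3\nu_2'}{2\nu_2}
=-2p\nu_2^2-\frac p2\,\frac{\nu_3^2}{\nu_2}-(2p-3)\tau-(3-p)\tilde\tau .
\end{equation}
For $3/2\le p\le3$ the last three terms are nonpositive.
\end{proof}

\begin{lemma}\label{lem:st}
If $q<1$ and $3/2\le p\le3$, then \eqref{eq:G} holds with $N=\Nst$.
\end{lemma}

\begin{proof}
Let $t\to\bar t$ on an active side, where $\varphi>0$. The functions $\varphi''$
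and $\varphi'''$ have limits in $[-\infty,\infty]$. If one of these limits is
nonzero, integration gives $\varphi(t)\ge c|t-\bar t|^3$. So assume that both
are zero.

Put $R=tM=(1-t\varphi')/q$ and $U=t^2\nu_2$. Then
\[
R\to1/q,\qquad R',R''\to0,\qquad R'''=-t\varphi^{(4)}/q+o(1).
\]
The first equation in \eqref{eq:ode} reads $(p-1)U=tR'+R(R-1)$. Since $q<1$, it
follows that $U$ has a finite positive limit, that $U'\to0$, and that
$(p-1)U''=tR'''+o(1)$. The second equation in \eqref{eq:ode} reads
\begin{equation}\label{eq:S}
(p-2)S=\bigl(tU'+(4R-2)U\bigr)U^{-3/2}.
\end{equation}
The right side has a positive limit, so $p\ne2$. Differentiating \eqref{eq:S}
gives $(p-2)S'=tU''U^{-3/2}+o(1)$, that is,
\[
\varphi^{(4)}=-q(p-1)(p-2)\,t^{-3}U^{3/2}S'+o(1).
\]
By Lemma~\ref{lem:skew}, $S'\le-2p\sqrt U/t\le-c$. Hence
$(p-2)\varphi^{(4)}\ge c$ near $\bar t$, and four integrations give
$(p-2)\varphi(t)\ge c|t-\bar t|^4$. As $\varphi>0$, this case occurs only for
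$p>2$, and then $\Nst=4$.
\end{proof}

\subsection{Local Minimizers}

Let $q<1$, so that $r>p$. Along a line we shall compare $(1+u)^r$ with a finite
sum $\sum_i\mu_i(1+w_iu)^p$, where $\mu_i>0$. Let $m_j=\sum_i\mu_iw_i^j$, and
define a linear functional on polynomials in $w$ by
\[
\Lambda(w^j)=(r)_j/(p)_j\qquad\text{whenever }(p)_j\ne0 .
\]
For these $j$,
\begin{equation}\label{eq:moments}
\frac{d^j}{du^j}\Bigl[(1+u)^r-\sum_i\mu_i(1+w_iu)^p\Bigr]_{u=0}
=(p)_j\bigl(\Lambda(w^j)-m_j\bigr).
\end{equation}
The orthogonal polynomials of $\Lambda$ form a classical finite family of Jacobi
type \cite{Rom}. We also need them just beyond their range of positivity, so we
give a direct proof.

\begin{lemma}\label{lem:orth}
Let $j\ge1$, $p>j-1$ and $(p)_{2j}\ne0$. There is a real polynomial $Q_j$ of
degree $j$ such that $\Lambda(w^kQ_j)=0$ for $k<j$, and $\Lambda(Q_j^2)$ has the
sign of $p-2j+1$.
\end{lemma}

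\begin{proof}
Put $z=p-j+1$ and $Q_j(w)=\sum_{i=0}^j(-1)^i\binom ji\frac{(z)_i}{(r)_i}w^i$.
Since $(p)_{j-1}(z)_i=(p)_{i+j-1}$, the degree is $j$, and
\[
(p)_{j-1}\Lambda(w^kQ_j)
=\sum_{i=0}^j(-1)^i\binom ji(r-i)_k\frac{(p)_{i+j-1}}{(p)_{i+k}}
\qquad(0\le k\le j).
\]
For $k<j$ the last quotient is $(p-i-k)_{j-1-k}$. The sum is then the $j$th
difference of a polynomial in $i$ of degree $j-1$, so it vanishes. For $k=j$ the
quotient is $1/(z-i)$. Now $(r-i)_j/(z-i)$ differs from $(r-z)_j/(z-i)$ by a
polynomial of degree $j-1$, and
$\sum_i(-1)^i\binom ji/(z-i)=(-1)^jj!/(z)_{j+1}$. Multiplying by the leading
coefficient $(-1)^j(z)_j/(r)_j$, we get
\[
\Lambda(Q_j^2)=\frac{j!\,(r-p+j-1)_j}{(r)_j\,(p)_{j-1}\,(p-2j+1)} .
\]
All factors other than $p-2j+1$ are positive, because $r>p>j-1$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $q<1$ and let $\bar x$ be a local minimizer. Then \eqref{eq:G} holds with
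$N=\Nloc$. If $\bar x$ is basic, it holds with $N=\Nbas$.
\end{lemma}

\begin{proof}
Given an active side, choose $x\in\Omega_\sigma$ with $\ell(x)$ on that side.
The segment from $\bar x$ to $x$ lies in $\Omega_\sigma\cup\{\bar x\}$.
Parametrize it as $\bar x+uh$, with $h$ scaled so that
$\ell(\bar x+uh)=\bar t(1+u)$. Then $u$ has a fixed sign on the segment. For
small $|u|$,
\[
\Psi(u):=\frac{\|\bar x+uh\|_p^p}{\|\bar x\|_p^p}
=\sum_{i\in\supp\bar x}\mu_i(1+w_iu)^p+\zeta|u|^p,
\]
where $\mu_i>0$, $w_i=h_i/\bar x_i$ and $\zeta\ge0$. We have $\zeta=0$ exactly
when $\supp h\subseteq\supp\bar x$, which is impossible if $\bar x$ is basic.
Let $\Delta(u)=(1+u)^r-\Psi(u)$. On the segment, near $\bar x$,
\[
0\le\Phi(\bar x+uh)-\Phi(\bar x)
=\frac1r\ln\Bigl(1+\frac{\Delta(u)}{\Psi(u)}\Bigr)\le\varphi\bigl(\bar t(1+u)\bigr).
\]
So $\Delta\ge0$ there, and it suffices to show that $|\Delta(u)|\ge c|u|^N$.

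If $p$ is an integer, $\Psi$ agrees on the segment with a polynomial of degree
at most $p$. Since $(r)_{p+1}\ne0$, we get $|\Delta(u)|\ge c|u|^{p+1}$.

Let $p\notin\mathbb N$ and $\zeta>0$. The analytic function $\Delta+\zeta|u|^p$
is at least $\zeta|u|^p$ on the segment, so it vanishes to an order at most
$\lfloor p\rfloor$. Hence $|\Delta(u)|\ge c|u|^{\lfloor p\rfloor}$. This
suffices, because $\lfloor p\rfloor\le\Nloc$.

Finally let $p\notin\mathbb N$ and $\zeta=0$, and put $K=\lceil p/2\rceil$. Now
$\|\bar x+uh\|_1=\bar t(1+u)$ for small $u$ of both signs. So $\Delta$ is
analytic and nonnegative on a full neighborhood of $0$. Suppose that it vanishes
to an order greater than $2K$. Then $\Delta^{(j)}(0)=0$ for $j\le2K+1$, and
$\Delta^{(2K+2)}(0)\ge0$. By \eqref{eq:moments}, $m_j=\Lambda(w^j)$ for
$j\le2K+1$. If $2K-2<p<2K-1$, Lemma~\ref{lem:orth} gives
\[
0\le\sum_i\mu_iQ_K(w_i)^2=\Lambda(Q_K^2)<0 .
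\]
If $2K-1<p<2K$, then $(p)_{2K+2}>0$, so $m_{2K+2}\le\Lambda(w^{2K+2})$ and
\[
0\le\sum_i\mu_iQ_{K+1}(w_i)^2\le\Lambda(Q_{K+1}^2)<0 .
\]
Both are contradictions. Thus $|\Delta(u)|\ge c|u|^{2K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:two} it is enough to check \eqref{eq:G}. If $q=1$, then
\eqref{eq:tangent} says that $\Phi\le\Phi(\bar x)$ on $\Omega_\sigma$ for every
critical $\sigma$. No side is active, and (i) follows. Parts (ii) and (iii)
follow from Lemmas~\ref{lem:st} and~\ref{lem:loc}.

The first claim of (iv) follows from Lemma~\ref{lem:tame} applied to
$e^\varphi-1$. For the second, note that $R(t)=t\psi'(t)/\psi(t)$ depends only
on $A,b,p$ and $\sigma$. Cut $(0,\infty)$ into pieces as in
Lemma~\ref{lem:tame}. Exclude those $q$ for which, for some $\sigma$, the number
$1/q$ is the value of $R$ at a cut point or on a piece where $R$ is constant.
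This excludes finitely many $q$. For any other $q$ and any critical $\sigma$
with an active side, $R(\bar t)=1/q$ implies
$\varphi''(\bar t)=-qR'(\bar t)/\bar t\ne0$. So \eqref{eq:G} holds with $N=2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Let $\beta_0\ge0$ be any constant such that
\begin{equation}\label{eq:major}
g(x)\le g(y)+\langle\nabla g(y),x-y\rangle+\frac{\beta_0}2\|x-y\|^2
\qquad(x,y\in\Omega).
\end{equation}
Such a constant exists for every $p>1$. Indeed, let
$\rho=\min_{x\in\Omega}\|x\|_p$, $s=\|x\|_p$ and $s_0=\|y\|_p$. Then
\[
-\ln s\le-\ln s_0-\frac{s-s_0}{s_0}+\frac{(s-s_0)^2}{2\rho^2},\qquad
s-s_0\ge\langle\nabla\|y\|_p,x-y\rangle,\qquad |s-s_0|\le\sqrt n\,\|x-y\|.
\]
So $\beta_0=qn/\rho^2$ is admissible.

\begin{theorem}[Convergence Rates]\label{thm:rates}
Let $\beta>\beta_0$ and $x^0\in\Omega$. If $q=1$, assume that the sequence
\eqref{eq:mm} is bounded. Then $x^k$ converges to a stationary point $\bar x$.
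Suppose that \eqref{eq:G} holds at $\bar x$, as it does for each order $N$
established in Section~\ref{sec:upper}.
\begin{enumerate}
\item[(i)] If $N=1$, then $x^k=\bar x$ for all large $k$.
\item[(ii)] If $N=2$, then $x^k\to\bar x$ R-linearly.
\item[(iii)] If $N\ge3$, then $\|x^k-\bar x\|=O(k^{-1/(N-2)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the scheme of \cite{AB,ABS}, with Lemma~\ref{lem:two} in place of the
relative error condition. Put $s_k=\|x^{k+1}-x^k\|$. As in
\cite[Theorem~6.1]{ZHW}, the concavity of the logarithm and \eqref{eq:major}
give
\begin{equation}\label{eq:descent}
\Phi(x^k)-\Phi(x^{k+1})\ge\tfrac12(\beta-\beta_0)s_k^2 .
\end{equation}
Since $\Phi(x)\ge(1-q)\ln\|x\|_1$, the sequence is also bounded when $q<1$. Let
$\bar x$ be a cluster point. Then $e_k:=\Phi(x^k)-\Phi(\bar x)$ decreases to
$0$, and $s_k\to0$. The optimality condition of \eqref{eq:mm} is
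\begin{equation}\label{eq:opt}
0\in\frac{\partial\|x^{k+1}\|_1}{\|x^k\|_1}+\nabla g(x^k)+\beta(x^{k+1}-x^k)
+\range(A^\top).
\end{equation}
Passing to the limit shows that $\bar x$ is stationary. By the proof of
Theorem~\ref{thm:upper}(iv), \eqref{eq:G} holds at $\bar x$ for some $N$. Fix
any such $N$. If some $e_k$ is zero, the sequence is constant from then on by
\eqref{eq:descent}. So assume that $e_k>0$ for all $k$.

Suppose that $x=x^k$ and $y=x^{k-1}$ lie in $\mathcal U$, and let
$\sigma=\sign x$. Applying $P$ to \eqref{eq:opt} gives
$P(\sigma/\|y\|_1+\nabla g(y))=-\beta P(x-y)$. Moreover
$|\|y\|_1-\ell(y)|\le Cs_{k-1}$, because $\|x\|_1=\ell(x)$. Hence
$\|P\nabla\Phi_\sigma(y)\|\le Cs_{k-1}$, and \eqref{eq:two} gives
\begin{equation}\label{eq:rel}
e_k^{1-1/N}\le Cs_{k-1}.
\end{equation}
For $N=1$ this contradicts $s_k\to0$, which proves (i).

Let $N\ge2$. By \eqref{eq:descent}, the concavity of $e\mapsto e^{1/N}$ and
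\eqref{eq:rel}, we have $s_k^2\le Cs_{k-1}(e_k^{1/N}-e_{k+1}^{1/N})$. Thus
$2s_k\le s_{k-1}+C(e_k^{1/N}-e_{k+1}^{1/N})$. Summing, we get
\begin{equation}\label{eq:length}
\sum_{j=k}^{k'}s_j\le s_{k-1}+Ce_k^{1/N}\le Ce_{k-1}^{1/N}
\end{equation}
as long as $x^{k-1},\dots,x^{k'}\in\mathcal U$. Start at a large $k$ for which
$x^k$ is close to $\bar x$. By induction the sequence never leaves $\mathcal U$.
It therefore converges to $\bar x$, and $\|x^k-\bar x\|\le Ce_{k-1}^{1/N}$ for
large $k$.

Finally, \eqref{eq:descent} and \eqref{eq:rel} give
$e_k^{2-2/N}\le C(e_{k-1}-e_k)$. For $N=2$ this means geometric decay. For
$N\ge3$ it implies $e_k^{2/N-1}-e_{k-1}^{2/N-1}\ge c$, as one sees by treating
$e_{k-1}\le2e_k$ and $e_{k-1}>2e_k$ separately. Hence $e_k=O(k^{-N/(N-2)})$.
\end{proof}

The experiments in \cite{ZHW} use $(p,q)=(1.5,0.8)$, $(2,0.7)$ and $(2.5,0.9)$.
If the limit is a sparsest solution and a local minimizer, these choices give
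finite termination, the rate $O(1/k)$ and a linear rate, respectively. Bounded
runs of the $\ell_1/\ell_2$ algorithm of \cite{WYRL} also terminate. This
follows from Theorem~\ref{thm:upper}(i) and the descent and relative error
estimates in the proof of \cite[Proposition~4.1]{ZYP}.

\section{Extremal Examples}\label{sec:examples}

From now on $q<1$. A small example shows the mechanism. Let $(p,q)=(2,1/2)$ and
$\Omega=\{(1,\dots,1,4+12u):u\in\R\}\subset\R^9$. Near $u=0$, the function
$e^{4\Phi}$ is proportional to $(1+u)^4/(1+4u+6u^2)=1+4u^3+O(u^4)$. So the
exponent $1/2$ fails there.

To build general examples we prescribe the two norms independently.

\begin{lemma}[Realization]\label{lem:real}
Let $l_1,\dots,l_s$ be affine functions on $\R^d$ with no common zero, such that
the map $(l_1,\dots,l_s)$ is injective. Let $\omega_i,\mu_i>0$, and put
$H=\sum_i\omega_i|l_i|$ and $\Psi=\sum_i\mu_i|l_i|^p$. There are an instance, an
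affine bijection $X:\R^d\to\Omega$ and $\lambda>0$ such that $\|X\|_1=\lambda H$
and $\|X\|_p^p=\Psi$. Thus
\[
\Phi\circ X=\ln\lambda+\tfrac1r\ln(H^r/\Psi).
\]
Each coordinate of $X$ is a positive multiple of some $l_i$, and the number of
coordinates attached to $l_i$ may be any sufficiently large integer.
\end{lemma}

\begin{proof}
Choose $\lambda$ with $\lambda\omega_i>\mu_i^{1/p}$ for all $i$. On positive
vectors of length $n_i\ge2$, the ratio $\|\cdot\|_1/\|\cdot\|_p$ takes every
value in $(1,n_i^{1-1/p}]$. So for all large $n_i$ there is a positive
$y_i\in\R^{n_i}$ with $\|y_i\|_1=\lambda\omega_i$ and $\|y_i\|_p^p=\mu_i$. Take
$X=(l_1y_1,\dots,l_sy_s)$, and let $\Omega$ be its image.
\end{proof}

We also use the following consequence of \eqref{eq:opt}. At a point of $\Omega$
with positive coordinates, let $\nabla\Phi\in\ker A$ be the gradient of $\Phi$
within $\Omega$, and let
\begin{equation}\label{eq:gd}
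\mathcal T(x)=x-\beta^{-1}\nabla\Phi(x).
\end{equation}
If $x^k$ and $\mathcal T(x^k)$ both have positive coordinates, then
$x^{k+1}=\mathcal T(x^k)$.

\subsection{Examples on a Line}

\begin{lemma}\label{lem:interior}
Suppose that $(p)_d\ne0$ and $2\lfloor d/2\rfloor<p+1$. Every vector
$(m_0,\dots,m_d)$ close enough to $(\Lambda(w^j))_{j=0}^d$ has the form
$m_j=\sum_i\mu_iw_i^j$, with finitely many distinct real nodes $w_i$ and weights
$\mu_i>0$. The nodes may be required to include any given finite set.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:orth}, the form $(Q,\tilde Q)\mapsto\Lambda(Q\tilde Q)$ is
positive definite on polynomials of degree at most $\lfloor d/2\rfloor$. A
nonnegative polynomial on $\R$ is a sum of squares. So $\Lambda$ is positive on
every nonzero nonnegative polynomial of degree at most $d$. By separation,
$(\Lambda(w^j))_{j=0}^d$ is an interior point of the convex cone generated by
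the vectors $(1,w,\dots,w^d)$. To include given nodes, first subtract small
multiples of their vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)--(iii)]
We begin with (i) and (ii).

\emph{Step 1: the local model.} We construct
\[
\Psi_0(u)=\sum_{i=1}^s\mu_i|1+w_iu|^p+\zeta|u|^p,
\]
with $s\ge N$ distinct nodes, $\mu_i>0$ and $\zeta\ge0$, such that
$\Delta(u)=(1+u)^r-\Psi_0(u)$ satisfies
\begin{equation}\label{eq:contact}
\Delta(u)\sim\kappa u^N,\qquad\Delta'(u)\sim N\kappa u^{N-1}
\qquad(u\downarrow0)
\end{equation}
for some $\kappa>0$. There are three cases. Each uses Lemma~\ref{lem:interior}
and \eqref{eq:moments}.
\begin{enumerate}
\item[(A)] $p\notin\mathbb N$ and $N=2K$, where $K=\lceil p/2\rceil$. Take
$\zeta=0$ and $m_j=\Lambda(w^j)$ for $j<N$. If $p>N-1$, then $(p)_N>0$, and we
may also take $m_N$ slightly below $\Lambda(w^N)$. If $p<N-1$, then $(p)_N<0$,
and $m_N>\Lambda(w^N)$ holds automatically, because
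$\sum_i\mu_iQ_K(w_i)^2\ge0>\Lambda(Q_K^2)$.
\item[(B)] $p\notin\mathbb N$, $p>2$ and $N=\lfloor p\rfloor$. Take $\zeta=1$,
$m_j=\Lambda(w^j)$ for $j<N$, and $m_N$ slightly below $\Lambda(w^N)$.
\item[(C)] $p\in\mathbb N$ and $N=p+1$. Take a small $\zeta>0$,
$m_j=\Lambda(w^j)$ for $j<p$, and $m_p=\Lambda(w^p)-\zeta$. For small $u\ge0$,
$\Psi_0$ is then the Taylor polynomial of $(1+u)^r$ of degree $p$, and
$(r)_{p+1}>0$.
\end{enumerate}
As $u\uparrow0$, we have $\Delta(u)\sim\kappa|u|^N$ in case (A), and
$\Delta(u)=O(u^2)$ in cases (B) and (C).

\emph{Step 2: the numerator.} Put $\omega_0=0$ in case (A), and $\omega_0=1$
otherwise. Define $\gamma$ by
$\frac1{2s}\sum_iw_i+\frac12+2\gamma+\omega_0=1$. For $W>8|\gamma|$ let
\[
H(u)=\frac1{2s}\sum_{i=1}^s|1+w_iu|
+\sum_\pm\Bigl(\frac14\pm\frac\gamma W\Bigr)|1+u\pm Wu|+\omega_0|u| .
\]
Dropping the absolute values in the two sums shows that
$H(u)\ge1+u+\omega_0(|u|-u)$, with equality near $0$. By Step~1 there are
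$\varepsilon,c>0$, independent of $W$, such that $H^r-\Psi_0\ge c|u|^N$ for
$|u|\le\varepsilon$. Also $H(u)\ge W|u|/4$ for all $u$, while
$\Psi_0(u)\le C|u|^r$ for $|u|\ge\varepsilon$. Fix $W$ so large that
$H^r-\Psi_0\ge|u|^r$ for $|u|\ge\varepsilon$.

\emph{Step 3: the denominator.} The two new affine functions must also occur in
$\Psi$. Since $s\ge N$, the Vandermonde system
$\sum_i\alpha_iw_i^j=\sum_\pm(1\pm W)^j$, $0\le j<N$, has a solution. The
function
\[
\Theta(u)=\sum_\pm|1+u\pm Wu|^p-\sum_i\alpha_i|1+w_iu|^p
\]
then satisfies $|\Theta|\le C|u|^N$ for $|u|\le\varepsilon$, and
$|\Theta|\le C|u|^r$ for $|u|\ge\varepsilon$. Let $\Psi=\Psi_0+\eta\Theta$ with
$\eta>0$ small. Then $\Psi$ and $H$ involve the same affine functions, all with
positive weights. Moreover $H^r>\Psi$ for $u\ne0$, and \eqref{eq:contact} still
holds for $(1+u)^r-\Psi$, with a new $\kappa>0$.

Apply Lemma~\ref{lem:real}. Since $H(0)=\Psi(0)=1$, the point $\bar x=X(0)$ is
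the unique global minimizer. In cases (B) and (C), attach more coordinates to
the function $u$ than to all the others together. Then $\bar x$ is also the
unique sparsest solution. Cases (A) and (C) give the instances for (i), and
cases (B) and (C) give those for (ii).

For (iii), use Lemma~\ref{lem:interior} with $d=3$ and with nodes including $0$
and $2$. Take $m_j=\Lambda(w^j)$ for $j\le2$, and $m_3$ slightly above
$\Lambda(w^3)$. As $(p)_3<0$, we obtain \eqref{eq:contact} with $N=3$ and
$\zeta=0$. There are nodes on both sides of $1$, so we can choose $\omega_i>0$
with $\sum_i\omega_i(1+w_iu)=1+u$. Lemma~\ref{lem:real} gives an instance with
the stationary point $\bar x=X(0)$.

\emph{Step 4: order and rate.} In all these instances $X(u)$ has positive
coordinates for small $u>0$. By \eqref{eq:contact},
\[
\Phi(X(u))-\Phi(\bar x)\asymp u^N,\qquad
\dist\bigl(0,\partial\Phi(X(u))\bigr)\asymp u^{N-1}.
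\]
So no order below $N$ is valid, and the order $N$ is valid by
Theorem~\ref{thm:upper}. In the coordinate $u$, the map \eqref{eq:gd} has the
form
\begin{equation}\label{eq:rec}
u\mapsto u-(c+o(1))u^{N-1}\qquad(u\downarrow0).
\end{equation}
Let $N\ge3$ and let $u_0>0$ be small. The iterates $u_k$ stay positive and
decrease to $0$, so $X(u_k)$ is the sequence \eqref{eq:mm}. Finally,
$u_{k+1}^{2-N}-u_k^{2-N}\to(N-2)c$, which gives \eqref{eq:slow}.
\end{proof}

\subsection{Unbounded Order for $p<3/2$ and $p>3$}

Part (iv) needs feasible sets of higher dimension. Consider finite sums
\begin{equation}\label{eq:sum}
G(u,z)=\sum_i\mu_i\bigl(1+w_iu+\langle v_i,z\rangle\bigr)^p,
\qquad u\in\R,\quad z\in\R^d,\quad d\ge0,
\end{equation}
in which $\mu_i>0$, the vectors $v_i$ span $\R^d$, and $\sum_i\mu_iv_i=0$. Then
$\nabla_zG(0,0)=0$, and the Hessian in $z$ is positive definite. So for small
$u$ there is an analytic minimizer $z(u)$ with $z(0)=0$. Let $\G$ be the set of
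all germs $f(u)=\min_zG(u,z)$ at $u=0$ obtained in this way.

The set $\G$ is closed under sums, positive multiples and the substitutions
$u\mapsto su$, $s\in\R$. It has one further closure property. If $G$ is as in
\eqref{eq:sum} with $d=1$, and $h\in\G$ satisfies $h'(0)=0$, then
\begin{equation}\label{eq:closure}
\min_z\{G(u,z)+h(z+su)\}\in\G\qquad(s\in\R).
\end{equation}
To see this, minimize jointly over $z$ and the auxiliary variables of $h$. The
condition $h'(0)=0$ says that $\sum_i\mu_iw_i=0$ in the sum defining $h$. This
is what the combined sum needs in order to have the form \eqref{eq:sum}.

Outside the range of Lemma~\ref{lem:skew}, the derivatives of order three and
higher turn out to be unconstrained.

\begin{lemma}[Prescribed Derivatives]\label{lem:flex}
Let $p<3/2$ or $p>3$, and let $N\ge2$. If the real numbers $a_0,\dots,a_N$
satisfy $a_0>0$ and $pa_0a_2>(p-1)a_1^2$, then some $f\in\G$ has
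$f^{(j)}(0)=a_j$ for $0\le j\le N$.
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=2$, the numbers $m_j=a_j/(p)_j$ satisfy $m_0>0$
and $m_0m_2>m_1^2$. They are the moments of a measure with two nodes, so a sum
\eqref{eq:sum} with $d=0$ suffices.

Let $N\ge3$. We first show that $f^{(N)}(0)$ takes both signs on $\G$. For odd
$N$ one nonzero value is enough, since $u$ can be replaced by $-u$. For $N=3$
take $(1+u)^p$.

For $N=4$ and $\kappa>0$ let
\begin{align*}
G_\kappa(u,z)&=(1+z+u)^p+(1+z-u)^p+2\kappa(1-z/\kappa)^p\\
&=2+2\kappa+(p)_2u^2+(p)_2\frac{1+\kappa}\kappa z^2+(p)_3u^2z
+\frac{(p)_4}{12}u^4+O\bigl((u^2+|z|)^3\bigr).
\end{align*}
Its minimizer is $z_\kappa(u)=-\frac{(p-2)\kappa}{2(1+\kappa)}u^2+O(u^4)$, and
the coefficient of $u^4$ in $\min_zG_\kappa$ is
\[
\frac{(p)_3}{12(1+\kappa)}\bigl((p-3)-\kappa(2p-3)\bigr).
\]
This takes both signs as $\kappa$ varies, because $(p-3)(2p-3)>0$.

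Let $N\ge5$ and $j=\lceil N/2\rceil$, so that $3\le j<N$. By the induction
hypothesis, for every $\lambda\in\R$ there is $h\in\G$ with
\[
h(z)=1+z^2+\lambda z^j+O(z^{j+1}).
\]

Suppose first that $N=2j$. Compare
\[
f(u)=\min_z\{G_1(u,z)+h(z)\}\in\G\qquad\text{with}\qquad
f_0(u)=\min_z\{G_1(u,z)+1+z^2\}.
\]
Both minimizers equal $\alpha u^2+O(u^4)$, where
$\alpha=-(p)_3/(4(p)_2+2)\ne0$. Inserting each minimizer into the other problem
gives $f-f_0=\lambda\alpha^ju^N+O(u^{N+1})$. Since $f_0$ does not depend on
$\lambda$, both signs occur.

Suppose next that $N=2j-1$. The function
\[
f_{\varepsilon,s}(u)=\min_z\{G_1(u,z)+\varepsilon h(z+su)\},
\]
with the minimum taken near $z=0$, is analytic in $(u,\varepsilon,s)$ near the
origin. By \eqref{eq:closure} it lies in $\G$ for $\varepsilon>0$. Its
derivative in $\varepsilon$ at $\varepsilon=0$ is $h(z_1(u)+su)$. Hence
\[
\partial_s\partial_\varepsilon f_{\varepsilon,s}(u)\big|_{\varepsilon=s=0}
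=uh'(z_1(u))
=2uz_1(u)+j\lambda\Bigl(\frac{2-p}4\Bigr)^{j-1}u^N+O(u^{N+1}).
\]
Choose $\lambda$ so that the coefficient of $u^N$ here is nonzero. Then the
analytic function $(\varepsilon,s)\mapsto f^{(N)}_{\varepsilon,s}(0)$ is not
identically zero, so it is nonzero at some point with $\varepsilon>0$.

We can now complete the induction. The vectors $(f^{(j)}(0))_{j=0}^N$ with
$f\in\G$ form a convex cone $\mathcal K_N$. If
$(a_0,\dots,a_N)\notin\mathcal K_N$, there is a nonzero vector
$(\gamma_0,\dots,\gamma_N)$ such that
\[
\sum_j\gamma_ja_j\le0\le\sum_j\gamma_jf^{(j)}(0)\qquad\text{for all }f\in\G .
\]
Replace $f(u)$ by $f(su)$ and let $s\to\infty$. This gives
$\gamma_Nf^{(N)}(0)\ge0$ for all $f\in\G$, so $\gamma_N=0$. But
$(a_0,\dots,a_{N-1})$ is an interior point of $\mathcal K_{N-1}$ by the
induction hypothesis. Therefore $\sum_{j<N}\gamma_ja_j>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iv)]
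Since $r>p$, we can fix $\eta\in(0,1)$ with $p(1-\eta)r(r-1)>(p-1)r^2$.
Lemma~\ref{lem:flex} gives a sum $G$ of the form \eqref{eq:sum} such that
\[
\eta+\min_zG(u,z)=(1+u)^r-u^N+O(u^{N+1}).
\]
Comparing values and first derivatives at $0$ gives $\sum_i\mu_i=1-\eta$ and
$\sum_i\mu_iw_i=1/q$. Take the functions $l_i=1+w_iu+\langle v_i,z\rangle$, with
the weights $\mu_i$ and $\omega_i=q\mu_i$. Add the constant function $l_0=1$,
with $\mu_0=\eta$ and $\omega_0=1-q(1-\eta)$. Then
$\sum_{i\ge0}\omega_il_i=1+u$. So the values $l_i$ determine $u$, and they also
determine $z$ because the $v_i$ span $\R^d$. Lemma~\ref{lem:real} therefore
applies. The point $\bar x=X(0,0)$ has positive coordinates, and near it
\[
\Phi(X(u,z))-\Phi(\bar x)=\ln(1+u)-\tfrac1r\ln\bigl(\eta+G(u,z)\bigr).
\]
Let $\chi(u)=X(u,z(u))$, and let $a\in\ker A$ be the gradient of $u$, viewed as
an affine function on $\Omega$. Then
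\[
\phi(u):=\Phi(\chi(u))-\Phi(\bar x)=u^N/r+O(u^{N+1}),\qquad
\nabla\Phi(\chi(u))=\phi'(u)\,a .
\]
So $\bar x$ is stationary, and no order below $N$ is valid. The only sign vector
near $\bar x$ is $(1,\dots,1)$, and for it $\varphi(\bar t(1+u))=\phi(u)$. Hence
\eqref{eq:G} holds, and the least order is $N$.

It remains to prove \eqref{eq:slow}. Let $B$ be the Hessian of $\Phi$ within
$\Omega$ at $\bar x$, and let $e=\chi'(0)/\|\chi'(0)\|$. Then
$\langle a,e\rangle>0$, and $Be=0$ because $N\ge3$. Moreover $B$ is negative
definite on $a^\perp\cap\ker A$, which is the space of $z$-directions. So the
derivative $I-B/\beta$ of the map \eqref{eq:gd} has the simple eigenvalue $1$,
and its other eigenvalues exceed $1$. Let $\Gamma$ be the curve from
Lemma~\ref{lem:center}. Near $\bar x$ it is parametrized by $u$, and
$\|x-\bar x\|\asymp|u|$ on it.

Write $x\in\Gamma$ as $\chi(u)+y$ with $y\perp a$, and put $\xi=\nabla\Phi(x)$.
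As $u\downarrow0$,
\[
\xi=\phi'(u)a+By+o(\|y\|),\qquad \xi=\langle\xi,e\rangle\,(e+o(1)).
\]
The second relation holds because $\xi/\beta=x-\mathcal T(x)$ is a chord of
$\Gamma$. The first gives
$\langle\xi,e\rangle=\phi'(u)\langle a,e\rangle+o(\|y\|)$. Together they give
$\|By\|\le C|\phi'(u)|+o(\|y\|)$, and hence $\|y\|\le C|\phi'(u)|$. Therefore
\[
\langle\xi,a\rangle=\bigl(\langle a,e\rangle^2+o(1)\bigr)\phi'(u).
\]
So $\mathcal T$ acts on $\Gamma$ as in \eqref{eq:rec}. As before,
\eqref{eq:slow} holds for every $x^0\in\Gamma$ with small $u>0$.
\end{proof}

By Theorem~\ref{thm:upper}(iii), the point $\bar x$ in this last construction
cannot be a local minimizer once $N>\Nloc$. We claim the slow rate there only
for initial points on $\Gamma$.

\section{Conclusion}\label{sec:conclusion}

We found the worst-case KL exponent of the affinely constrained
$\ell_1/\ell_p^q$ model at stationary points, at local minimizers and at basic
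local minimizers. The results make precise one algorithmic cost of the parameter
$q$. With a sufficiently large proximal parameter, bounded runs of the MM
algorithm terminate when $q=1$, while every $q<1$ admits sublinear convergence.
For $q<1$, a single power of $1/k$ bounds the asymptotic error on all instances
exactly when $3/2\le p\le3$.

Our examples are specially constructed, and we have not bounded their dimension
or their restricted isometry constants. It remains open how fast the KL order
can grow with $n$ when $p\notin[3/2,3]$, and what the exponents are under the
noisy constraint $\|Ax-b\|_2\le\varepsilon$.

\begin{thebibliography}{99}

\bibitem{AB} H.~Attouch and J.~Bolte, \emph{On the convergence of the proximal
algorithm for nonsmooth functions involving analytic features}, Math. Program.,
116 (2009), pp.~5--16.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of
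descent methods for semi-algebraic and tame problems: proximal algorithms,
forward--backward splitting, and regularized Gauss--Seidel methods}, Math.
Program., 137 (2013), pp.~91--129.

\bibitem{CDS} S.~S. Chen, D.~L. Donoho, and M.~A. Saunders, \emph{Atomic
decomposition by basis pursuit}, SIAM Rev., 43 (2001), pp.~129--159.

\bibitem{CPQ} Y.~Chen, S.~Pan, and A.~Qi, \emph{Explicit KL exponents for PLQ
functions on the sphere}, arXiv:2611.32392, 2026.

\bibitem{vdDM} L.~van den Dries and C.~Miller, \emph{Geometric categories and
o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.

\bibitem{HCGN} L.~Huo, W.~Chen, H.~Ge, and M.~K. Ng, \emph{$L_1-\beta L_q$
minimization for signal and image recovery}, SIAM J. Imaging Sci., 16 (2023),
pp.~1886--1928.

\bibitem{JL} R.~Jiang and X.~Li, \emph{H\"olderian error bounds and
Kurdyka--{\L}ojasiewicz inequality for the trust region subproblem}, Math. Oper.
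Res., 47 (2022), pp.~3025--3050.

\bibitem{Kuz} Yu.~A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory},
3rd ed., Springer, New York, 2004.

\bibitem{LP} G.~Li and T.~K. Pong, \emph{Calculus of the exponent of
Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of
first-order methods}, Found. Comput. Math., 18 (2018), pp.~1199--1232.

\bibitem{Mil} C.~Miller, \emph{Expansions of the real field with power
functions}, Ann. Pure Appl. Logic, 68 (1994), pp.~79--94.

\bibitem{Nat} B.~K. Natarajan, \emph{Sparse approximate solutions to linear
systems}, SIAM J. Comput., 24 (1995), pp.~227--234.

\bibitem{RWDL} Y.~Rahimi, C.~Wang, H.~Dong, and Y.~Lou, \emph{A scale-invariant
approach for sparse signal recovery}, SIAM J. Sci. Comput., 41 (2019),
pp.~A3649--A3672.

\bibitem{Rom} V.~Romanovski, \emph{Sur quelques classes nouvelles de polyn\^omes
orthogonaux}, C. R. Acad. Sci. Paris, 188 (1929), pp.~1023--1025.

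\bibitem{Ste} G.~W. Stewart, \emph{On scaled projections and pseudoinverses},
Linear Algebra Appl., 112 (1989), pp.~189--193.

\bibitem{Tod} M.~J. Todd, \emph{A Dantzig--Wolfe-like variant of Karmarkar's
interior-point linear programming algorithm}, Oper. Res., 38 (1990),
pp.~1006--1018.

\bibitem{WYRL} C.~Wang, M.~Yan, Y.~Rahimi, and Y.~Lou, \emph{Accelerated schemes
for the $L_1/L_2$ minimization}, IEEE Trans. Signal Process., 68 (2020),
pp.~2660--2669.

\bibitem{YH} L.~Yu and N.~Huang, \emph{Sparse recovery via $\ell_p^p/\ell_q^p$
ratio minimization: theory and algorithm}, arXiv:2605.25397, 2026.

\bibitem{ZYP} L.~Zeng, P.~Yu, and T.~K. Pong, \emph{Analysis and algorithms for
some compressed sensing models based on L1/L2 minimization}, SIAM J. Optim., 31
(2021), pp.~1576--1603.

\bibitem{ZHW} Y.~Zhao, Y.~Hu, and H.~Wang, \emph{A unified fractional
regularization framework for sparse recovery}, arXiv:2604.23184, 2026.

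\bibitem{ZY} Z.~Zhou and J.~Yu, \emph{Minimization of the $q$-ratio sparsity
with $1<q\le\infty$ for signal recovery}, arXiv:2010.03402, 2020.

\end{thebibliography}

\end{document}
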